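# Relative Solidity and Asymmetry of Linear Images of Convex Sets

Claude

*Autonomous unpublished manuscript*

Hernández, Jiménez and Novo obtained optimality conditions on real linear spaces by assuming that a certain convex set is relatively solid. This property is automatic in finite dimension and passes to linear images. We study how far the first fact extends and when the second can be reversed.

We prove that every linear image, continuous or not, of a closed convex subset of a complete metrizable linear space is relatively solid if its dimension is less than the continuum $\mathfrak c$. For single-valued cone-convex maps on such sets, the alternative and scalarization theorems of these authors therefore need no solidity assumption on the map when the ordering cone has codimension less than $\mathfrak c$. This fails in codimension $\mathfrak c$.

For compact convex sets in locally convex spaces, relative solidity means finite Minkowski asymmetry, and we obtain a sharp finite dimensional counterpart. If all linear images in $\mathbb R^d$ of a convex body of dimension $2d^k-1$ have asymmetry at most $t$, then the body has asymmetry at most $2t^k-1$. Equality is attained for all $d\ge2$, $k\ge1$ and $1\le t\le d$.

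*Keywords:* Intrinsic core, linear images, cone-subconvexlike maps, Minkowski asymmetry

*2020 Mathematics Subject Classification:* 52A05, 52A20, 52A40, 90C29

## 1. Introduction

When a vector optimization problem is posed in a linear space without topology, separation arguments rest on the intrinsic core. Adán and Novo [1, 2] treated weak and proper efficiency in this way. Hernández, Jiménez and Novo [10] passed to set-valued maps $F$. They required the convex set $F(X)+\operatorname{icr}(K)$, where $K$ is the ordering cone, to be relatively solid, that is, to have nonempty intrinsic core. Liang and Wan [14] weakened the convexity assumption and kept a solidity assumption. The intrinsic core itself was studied further by Khazayel, Farajzadeh, Günther and Tammer [13] and by Díaz Millán and Roshchina [8].

For cones that are not solid, [10] offers two tools for checking this requirement. It always holds in finite dimension [10, Remark 3.6], and relative solidity is preserved by arbitrary linear maps [10, Proposition 3.17]. These facts raise one question: how large must a linear image of a convex set be in order to reveal that the set is not relatively solid? Continuous images in $\mathbb R^n$ were studied by Borwein and Lewis [4], but the framework of [10] also admits discontinuous maps and images of any dimension.

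The question has a quantitative form, because a compact convex set is relatively solid exactly when its Minkowski asymmetry (see Grünbaum [9]) is finite. Blaschke and Hessenberg [3] showed that central symmetry can be recognized from planar projections. It follows from the work of Brandenberg and König [5] that a convex body in $\mathbb R^n$ whose $d$-dimensional projections have asymmetry at most $t$ has asymmetry at most $tn/d$. This is the best general estimate known to us.

In this work we answer the question in both forms. For closed convex subsets of complete metrizable linear spaces, no image of dimension less than $\mathfrak c$ reveals an empty intrinsic core. Dimension $\mathfrak c$ suffices for compact convex sets in locally convex spaces, and for closed convex sets in Banach spaces with Corson's property (C). In finite dimension, for fixed $d\ge 2$ and $1\le t\le d$, the optimal bound has order $n^{\log_d t}$, which is sublinear whenever $t<d$. We find its exact value along two infinite sequences of dimensions, and its value up to an absolute factor in every dimension.

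Section 2 collects the definitions and the results of [10] that we use. In Section 3 we prove the lower bound $\mathfrak c$. In Section 4 we apply it to optimality conditions and show that the resulting restriction on the codimension is optimal. Section 5 deals with finite dimensional images. In Section 6 we prove that dimension $\mathfrak c$ suffices in the cases just mentioned, and that no fixed dimension suffices for all Banach spaces.

## 2. Notations and preliminaries

All linear spaces are real, and the convex sets under study are nonempty. For a subset $S$ of a linear space $Y$, put $L(S)=\operatorname{span}(S-S)$, and let $\dim S$ be the Hamel dimension of $L(S)$. An *F-space* is a complete metrizable topological linear space. Maps are not assumed continuous unless this is stated. We write $\mathfrak c=2^{\aleph_0}$ and do not assume the continuum hypothesis.

The intrinsic core $\operatorname{icr}(S)$ is the algebraic interior of $S$ relative to its affine hull. For convex $S$ and $a\in S$,

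$$a\in\operatorname{icr}(S)\iff \forall x\in S\ \ \exists t>0:\ a+t(a-x)\in S. \tag{1}$$

The set is *relatively solid* if $\operatorname{icr}(S)\ne\emptyset$, and *solid* if moreover $L(S)=Y$.

It is convenient to homogenize (1). Let $P=\{(\lambda x,\lambda):\lambda\ge0,\ x\in S\}$, and write $z\le z'$ when $z'-z\in P$. Call $u\in P$ an *order unit* if every element of $P$ lies below a positive multiple of $u$. Then (1) says that $a\in\operatorname{icr}(S)$ if and only if $(a,1)$ is an order unit.

**Proposition 2.1** ([10, Proposition 3.17]). *If $S$ is a relatively solid convex set and $\varphi$ is linear, then $\varphi(\operatorname{icr}(S))=\operatorname{icr}(\varphi(S))$.*

**Definition 2.2.** For a convex set $S$ with empty intrinsic core, $\delta(S)$ is the least dimension of a linear image of $S$ with empty intrinsic core.

Let $K\subset Y$ be a nonzero pointed relatively solid convex cone. Let $K^+$ be the set of linear functionals that are nonnegative on $K$, and $K^{+s}$ the set of those that are positive on $K\setminus\{0\}$. The vector closure $\operatorname{vcl}(A)$ consists of the points $y$ such that $y+t_nv\in A$ for some $v\in Y$ and some sequence $t_n\to0^+$.

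A map $F:X\to2^Y$ is *$K$-subconvexlike* if $F(X)+\operatorname{icr}(K)$ is convex. It is *relatively solid $K$-subconvexlike* if this set is also relatively solid [10, Proposition 3.2 and Definition 3.5]. A point $y_0\in F(X)$ is *weakly efficient* if $(F(X)-y_0)\cap(-\operatorname{icr}(K))=\emptyset$. It is *Benson-vectorial proper efficient* if

$$\operatorname{vcl}(\operatorname{cone}(F(X)-y_0+K))\cap(-K)=\{0\}.$$

**Theorem 2.3** ([10, Theorems 3.9, 4.1 and 5.4]). *Let $F$ be relatively solid $K$-subconvexlike.*

(A) *If $F(X)\cap(-\operatorname{icr}(K))=\emptyset$, then some $\psi\in K^+\setminus\{0\}$ is nonnegative on $F(X)$.*

(W) *Every weakly efficient point minimizes some $\psi\in K^+\setminus\{0\}$ over $F(X)$.*

(B) *If $K=\operatorname{vcl}(K)$ and $K^+$ is solid, then every Benson-vectorial proper efficient point minimizes some $\psi\in K^{+s}$ over $F(X)$.*

## 3. Linear images of dimension less than the continuum

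**Definition 3.1.** A convex set $S\subset Y$ *has a complete model* if $S=\varphi(C)$, where $C$ is a closed convex subset of an F-space and $\varphi:C\to Y$ is affine.

**Remark 3.2.** This property passes to all linear images. Every compact convex subset $S$ of a Hausdorff locally convex space has it: take $C=\{a\in\ell^1(S):a\ge0,\ \sum_x a_x=1\}$ and $\varphi(a)=\sum_x a_x\,x$.

In this section $P$ is the cone associated with $S$ in Section 2, $Z=P-P$, and $e_n$ denotes the $n$th unit vector of $\ell^\infty$. Completeness is used only through the following lemma.

**Lemma 3.3.** *Let $S$ have a complete model and let $(p_n)$ be a sequence in $P$. There are numbers $\eta_n>0$ such that, whenever $0<\varepsilon_n\le\eta_n$, some linear map $T:\ell^\infty\to Z$ satisfies*

$$Te_n=\varepsilon_np_n\quad\text{for all }n,\qquad T(\ell^\infty_+)\subset P.$$

**Proof.** Let $S=\varphi(C)$, with $C$ closed and convex in an F-space $E$. The map $(x,1)\mapsto(\varphi(x),1)$ extends to a linear map $\Phi:E\times\mathbb R\to Y\times\mathbb R$. It sends $Q=\operatorname{cone}(C\times\{1\})$ onto $P$.

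Choose $q_n\in Q$ with $\Phi(q_n)=p_n$. Fix a complete invariant metric on $E\times\mathbb R$, and choose $\eta_n$ so that $\lambda q_n$ is within $2^{-n}$ of $0$ whenever $|\lambda|\le\eta_n$. Then $\sum a_n\varepsilon_nq_n$ converges for every $a\in\ell^\infty$.

For $a\ge0$ the sum belongs to $Q$. Indeed, either all its terms vanish, or its last coordinate is positive and the normalized partial sums converge in the closed set $C\times\{1\}$. Put $Ta=\Phi(\sum a_n\varepsilon_nq_n)$. □

**Theorem 3.4.** *Let $S$ have a complete model, and let $\dim S<\mathfrak c$. Then $S$ is relatively solid. Moreover, there is a subspace $V$ of finite codimension in $L(S)$ such that*

$$\operatorname{icr}(S)+V=\operatorname{icr}(S).$$

**Proof.** Note that $\dim Z=\dim S+1<\mathfrak c$.

Suppose that $P$ has no order unit. Choose recursively $p_n\in P$ so that $p_{n+1}$ lies below no multiple of $p_1+\dots+p_n$, and take $T$ from Lemma 3.3.

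We claim that $Ta\ne0$ whenever $a\in\ell^\infty$ is eventually strictly positive. Let $a_n>0$ for all $n\ge N$, where $N\ge2$. Then $a-\sum_{n\le N}a_ne_n\ge0$. If $Ta=0$, the positivity of $T$ gives

$$a_N\varepsilon_Np_N\le-\sum_{n<N}a_n\varepsilon_np_n\le\lambda(p_1+\dots+p_{N-1})$$

for some $\lambda>0$. This contradicts the choice of $p_N$ and proves the claim.

Consider the geometric sequences $g_t=(t^n)_n$, $0<t<1$. In a nontrivial finite linear combination of them, the largest $t$ that occurs dominates. The combination is therefore eventually strictly positive or eventually strictly negative. By the claim, the vectors $Tg_t$ are linearly independent, contrary to $\dim Z<\mathfrak c$. Hence $P$ has an order unit $u$, and $S$ is relatively solid.

For the second assertion, define a seminorm on $Z$ by

$$\|z\|=\inf\{\lambda>0:-\lambda u\le z\le\lambda u\},$$

and let $Z_0$ be its kernel. Suppose that $Z/Z_0$ is infinite dimensional. Then there are $z_n\in Z$ and $\|\cdot\|$-continuous linear functionals $f_n$ with $f_n(z_n)=1$ and $f_m(z_n)=0$ for $m\ne n$.

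Write $z_n=p_n-p_n'$ with $p_n,p_n'\in P$. Applying Lemma 3.3 to both sequences with the same $\varepsilon_n$, we obtain maps $T$ and $T'$. They are bounded, since $\pm Ta\le\|a\|_\infty T\mathbf 1$, and likewise for $T'$. Consequently

$$f_m((T-T')a)=\varepsilon_ma_m\qquad\text{for all }a\in c_0.$$

Thus $T-T'$ is injective on $c_0$, which again contradicts $\dim Z<\mathfrak c$.

The last coordinate is nonnegative on $P$, so it vanishes on $Z_0$. Therefore $Z_0=V\times\{0\}$, where $V$ has finite codimension in $L(S)$. If $a\in\operatorname{icr}(S)$ and $v\in V$, then $(a,1)\ge2\varepsilon u$ for some $\varepsilon>0$, and $(v,0)\ge-\varepsilon u$. Hence $(a+v,1)\ge\varepsilon u$ is an order unit, that is, $a+v\in\operatorname{icr}(S)$. □

**Remark 3.5.** It follows that $\delta(S)\ge\mathfrak c$ whenever $S$ has a complete model and empty intrinsic core. The complete model cannot be omitted: the cone of finitely supported nonnegative sequences has $\delta=\aleph_0$.

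For countable dimension, the first assertion of Theorem 3.4 also follows by summing one convex series whose terms affinely span $S$, in the manner of Jameson [11]. That argument does not reach uncountable dimensions. Geometric sequences are a classical device for proving that infinite dimensional Banach spaces have dimension at least $\mathfrak c$ (for this theorem see Mackey [15]). Related cardinal thresholds for barrelled spaces are studied in [17].

## 4. Optimality conditions

Let $q:Y\to Y/L(K)$ be the quotient map. We first show that the relative solidity of a map depends only on its image under $q$.

**Lemma 4.1.** *A $K$-subconvexlike map $F$ is relatively solid $K$-subconvexlike if and only if $q(F(X))$ is relatively solid.*

**Proof.** Put $A=F(X)+\operatorname{icr}(K)$, so that $q(A)=q(F(X))$. Necessity follows from Proposition 2.1.

Conversely, choose $a\in A$ with $q(a)\in\operatorname{icr}(q(A))$, and let $x\in A$. There are $t>0$, $x'\in A$ and $v\in L(K)$ with $a+t(a-x)=x'+v$. Since $a\in F(X)+\operatorname{icr}(K)$, we have $a+rv\in A$ for some $r>0$. Hence

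$$a+\frac{rt}{1+r}(a-x)=\frac{rx'+(a+rv)}{1+r}\in A,$$

and $a\in\operatorname{icr}(A)$ by (1). □

**Theorem 4.2.** *Assume that $\dim(Y/L(K))<\mathfrak c$. If $F$ is $K$-subconvexlike and $q(F(X))$ has a complete model, then $F$ is relatively solid $K$-subconvexlike, so that* (A), (W) *and* (B) *hold. The assumptions on $F$ are satisfied in each of the following cases.*

(a) *$X$ is a closed convex subset of an F-space, and $F=f$ is single-valued and $K$-convex, that is,*

$$\alpha f(x)+(1-\alpha)f(x')\in f(\alpha x+(1-\alpha)x')+K\qquad(x,x'\in X,\ 0<\alpha<1).$$

(b) *$F=\varphi\circ H$, where $H$ is a set-valued map between F-spaces with closed convex graph and domain $X$, and $\varphi$ is any linear map into $Y$.*

**Proof.** The first statement follows from Theorem 3.4, Lemma 4.1 and Theorem 2.3.

In case (a), $f(X)+K$ is convex, and hence so is $f(X)+\operatorname{icr}(K)=f(X)+K+\operatorname{icr}(K)$. Moreover, $q\circ f$ is affine on $X$. In case (b), $F(X)$ is a linear image of the graph of $H$. □

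The restriction on the codimension cannot be relaxed for any of the three conclusions. The following example rests on the absence of positive functionals on $L^{1/2}$, a variant of Day's theorem [7].

**Example 4.3.** Let $X$ be the cone of nonnegative functions in the F-space $L^{1/2}[0,1]$, and put

$$Y=\mathbb R\times L^{1/2}[0,1],\qquad K=\mathbb R_+\times\{0\},$$

$$\gamma(x)=\Big(\int_0^1\sqrt x\Big)^2,\qquad f(x)=(-\gamma(x),x).$$

Then $\dim(Y/L(K))=\mathfrak c$, $K=\operatorname{vcl}(K)$, and $K^+$ is a half-space, hence solid. The function $\gamma$ is continuous and positively homogeneous on $X$, and it is concave by the reverse Minkowski inequality. So $f$ is $K$-convex, and $f(X)+K$ is a closed convex cone that meets $-K$ only at $0$. Thus the premise of (A) holds, and $0$ is both weakly efficient and Benson-vectorial proper efficient.

Suppose that $\psi(r,x)=\beta r+\chi(x)$ belongs to $K^+$ and is nonnegative on $f(X)$. Then $\chi\ge\beta\gamma\ge0$ on $X$.

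Fix $x\in X$. Divide $[0,1]$ into $16^n$ intervals on which $\sqrt x$ has equal integrals. The restriction $x_n$ of $x$ to one of them, extended by zero, satisfies $\chi(x_n)\ge16^{-n}\chi(x)$. The function $y=\sum_n64^nx_n$ belongs to $X$, because $\int\sqrt y\le\sum_n2^{-n}\int\sqrt x$. Therefore $\chi(y)\ge4^n\chi(x)$ for every $n$, which forces $\chi(x)=0$.

It follows that $\chi=0$, and then $\beta=0$. Hence (A), (W) and (B) all fail.

## 5. Finite dimensional images

Throughout this section, $S$ is a compact convex subset of a Hausdorff locally convex space $E$ with topological dual $E^*$, and $h(u)=\max_Su$ for $u\in E^*$. The *Minkowski asymmetry* of $S$ is

$$\operatorname{as}(S)=\inf\{s\ge1:\ a+s^{-1}(a-S)\subset S\text{ for some }a\in S\}.$$

By compactness the infimum is attained when it is finite. The asymmetry measures how uniformly (1) holds, and it equals $1$ exactly for centrally symmetric sets. Linear maps do not increase it. We put

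$$s_d=s_d(S)=\sup\{\operatorname{as}(\varphi(S)):\ \varphi:E\to\mathbb R^d\text{ linear and continuous}\}.$$

This sequence is nondecreasing, and $s_d=\operatorname{as}(S)$ when $d\ge\dim S$.

The next two statements are standard in nature, and we include their proofs. The first is a dual form of the Helly-type description of projection radii in [5, Theorem 3.3].

**Lemma 5.1.** *For $s\ge1$, we have $s_d\le s$ if and only if*

$$\sum_{j=0}^dh(u_j)\le s\sum_{j=0}^dh(-u_j)\qquad\text{whenever }u_j\in E^*,\ \sum_{j=0}^du_j=0. \tag{2}$$

*In particular, $s_d\le d$.*

**Proof.** By separation, the inclusion $a+s^{-1}(a-S)\subset S$ is equivalent to

$$(1+s)u(a)\ge h(u)-s\,h(-u)\qquad\text{for all }u\in E^*. \tag{3}$$

The inclusion forces $a\in S$, since $a$ lies between $x$ and $a+s^{-1}(a-x)$.

If $s_d\le s$, apply (3) to the image of $S$ under $(u_1,\dots,u_d)$ and add the inequalities corresponding to $u_0,\dots,u_d$. This gives (2).

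Conversely, suppose that the system (3) for some image $\varphi(S)\subset\mathbb R^d$ has no solution. The inequalities for the coordinate functionals and their negatives confine $a$ to a compact set. By compactness and Helly's theorem, some $d+1$ of the inequalities are inconsistent. Farkas' lemma and the positive homogeneity of $h$ then give a violation of (2).

Finally, adding the inequalities $h(u_j)\le\sum_{i\ne j}h(-u_i)$ yields (2) with $s=d$. □

**Proposition 5.2.** *We have $\operatorname{as}(S)=\sup_ds_d$, and $S$ is relatively solid if and only if this number is finite.*

**Proof.** Clearly $s:=\sup_ds_d\le\operatorname{as}(S)$. If $s<\infty$, every finite subsystem of (3) has a solution in $S$. By compactness, so does the whole system. Hence $\operatorname{as}(S)=s$, and $S$ is relatively solid by (1).

Conversely, translate $S$ so that $0\in\operatorname{icr}(S)$, and suppose that $\operatorname{as}(S)=\infty$. Choose $x_n\in S$ with $-4^{-n}x_n\notin S$. The point $x=\sum_{n\ge1}2^{-n}x_n$ lies in $S$, so $-tx\in S$ for some $t>0$. Write $x=2^{-n}x_n+(1-2^{-n})y_n$ with $y_n\in S$. Since $0\in S$,

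$$-\frac{t\,2^{-n}}{1+t}\,x_n=\frac{-tx+t(1-2^{-n})y_n}{1+t}\in S.$$

For large $n$ this contradicts the choice of $x_n$. □

All our general upper bounds come from the following inequality. The idea of grouping vectors into blocks is familiar from Kalton's estimates for quasi-linear maps [12].

**Theorem 5.3.** *For all integers $m\ge1$ and $r\ge2$,*

$$s_{mr-1}+1\le s_m\,(s_{r-1}+1). \tag{4}$$

**Proof.** Take $mr$ functionals $u_j\in E^*$ with sum zero. Divide them into $r$ blocks of size $m$, with sums $v_1,\dots,v_r$. Put

$$A=\sum_jh(u_j),\quad B=\sum_jh(-u_j),\quad A'=\sum_ih(v_i),\quad B'=\sum_ih(-v_i).$$

The $i$th block together with $-v_i$ consists of $m+1$ functionals with sum zero. Applying (2) to each such family and adding, we obtain

$$A+B'\le s_m(B+A').$$

Since $\sum_iv_i=0$, inequality (2) also gives $A'\le s_{r-1}B'$. Sublinearity of $h$ gives $B'\le B$. As $s_ms_{r-1}\ge1$, it follows that

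$$A\le s_mB+(s_ms_{r-1}-1)B'\le(s_m+s_ms_{r-1}-1)B.$$

Lemma 5.1 now yields (4). □

We turn to examples. Let $I$ be a finite set or $\mathbb N$, and let $g$ be a function with $g(1)=1$ and $g(k)\ge1$ for all integers $k\ge1$. Define a compact convex subset of $\mathbb R^I$ by

$$S(g,I)=\Big\{x\in\mathbb R_+^I:\ \sum_{i\in A}x(i)\le g(|A|)\text{ for all nonempty finite }A\subset I\Big\}.$$

For concave $g$ these are the familiar symmetric polymatroids, or positive parts of Marcinkiewicz balls. The symbol $\vee$ denotes the coordinatewise maximum.

**Lemma 5.4.** *Let $S=S(g,I)$ and $t\ge1$.*

(i) *If $d\le|I|$, then $s_d\ge d/g(d)$.*

(ii) *If $x_1\vee\dots\vee x_d\in tS$ for all $x_1,\dots,x_d\in S$, then $s_d\le t$.*

(iii) *The hypothesis of* (ii) *holds if $g$ is concave on $[0,\infty)$, $g(0)=0$, and*

$$d\,g(\xi/d)\le t\,g(\xi)\qquad\text{for all }\xi\ge0. \tag{5}$$

**Proof.** (i) Let $u_1,\dots,u_d$ be distinct coordinate functionals and let $u_0=-\sum_{j\ge1}u_j$. Then $\sum_jh(u_j)=d$ and $\sum_jh(-u_j)\le g(d)$. Apply (2).

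(ii) Let $u_0+\dots+u_d=0$, let $x_j$ maximize $u_j$ on $S$, and put $z=x_0\vee\dots\vee x_d$. Then $0\le z-x_j\le\bigvee_{i\ne j}x_i$, so $z-x_j\in tS$. Hence

$$\sum_jh(u_j)=\sum_j(-u_j)(z-x_j)\le t\sum_jh(-u_j). \tag{6}$$

(iii) Partition a set $A$ of size $k$ into $d$ parts, of sizes $k_j$, according to which vector attains the maximum. The sum of $x_1\vee\dots\vee x_d$ over $A$ is at most $\sum_jg(k_j)\le d\,g(k/d)\le t\,g(k)$. □

These sets give the correct order of growth. To attain exact values we slice them with a hyperplane.

**Lemma 5.5.** *Let $g$ be concave and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(1)=1$, and let* (5) *hold for some $d\ge2$ and $t\ge1$. Let $N$ be an even positive integer, and let $b$ satisfy*

$$1\le b\le g(N/2),\qquad(d+1)\,g\Big(\frac N{d+1}\Big)\le(1+t)\,b. \tag{7}$$

*Then the polytope $\Pi=\{x\in S(g,\{1,\dots,N\}):\sum_ix(i)=b\}$ satisfies*

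$$s_d(\Pi)\le t,\qquad\operatorname{as}(\Pi)\ge N/b-1.$$

**Proof.** Put $v(i)=\min\{g(i),b\}-\min\{g(i-1),b\}$. This vector is nonnegative and nonincreasing, with $v(1)=1$ and $v(i)=0$ for $i>N/2$. The set $\Pi$ consists of the vectors majorized by $v$. By Rado's theorem [16], it is the convex hull of the permutations of $v$.

Suppose that $a+s^{-1}(a-\Pi)\subset\Pi$ with $a\in\Pi$. For each $i$, some point of $\Pi$ has $i$th coordinate $1$, so $(1+s)a(i)\ge1$. Summation gives $(1+s)b\ge N$, which is the second inequality.

For the first, let $u_0+\dots+u_d=0$. For each $j$ choose a permutation $x_j$ of $v$ that maximizes $u_j$ on $\Pi$. Put $z^0=x_0\vee\dots\vee x_d$. As in Lemma 5.4(iii), the sum of the coordinates of $z^0$ is at most $(d+1)g(N/(d+1))\le(1+t)b$. Hence there is $\theta\ge0$ such that

$$z=z^0\vee(\theta,\dots,\theta)$$

has coordinate sum $(1+t)b$. By the computation (6), it suffices to prove that $w=z-x_j\in t\Pi$ for each $j$.

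The vector $w$ is nonnegative and has sum $tb$. Let $W(k)$ be the sum of its $k$ largest coordinates, with $W(0)=0$. We must show that $W(k)\le t\,g(k)$. Let $l$ be the number of coordinates of $w$ that exceed $\theta$.

- Let $k\le l$. At a coordinate where $w>\theta$ we have $z=z^0$, and so $w\le\bigvee_{i\ne j}x_i$ there. Lemma 5.4(iii) gives $W(k)\le t\,g(k)$.
- Let $k\ge N/2$. Then $W(k)\le tb\le t\,g(k)$.
- Let $l<k<N/2$. The vector $x_j$ has at least $N/2$ zero coordinates, and $w\ge\theta$ at all of them. So the coordinates of $w$ ranked $l+1,\dots,N/2$ all equal $\theta$, and $W$ is affine on $\{l,\dots,N/2\}$. The inequality holds at both endpoints by the previous cases, and it holds at $k$ because $g$ is concave. □

For $2\le d\le n$ and $1\le t\le d$, let

$$M(n,d,t)=\sup\{\operatorname{as}(S):\ S\subset\mathbb R^n\text{ compact and convex},\ s_d(S)\le t\}.$$

**Theorem 5.6.** *Let $d\ge2$ and $k\ge1$ be integers, and let $1\le t\le d$.*

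(i) *We have*

$$M(2d^k-1,\,d,\,t)=2t^k-1,\qquad M((d+1)d^k-1,\,d,\,t)=(t+1)t^k-1,$$

*and both values are attained by polytopes.*

(ii) *If $n\ge d$, $d^{k-1}<n\le d^k$ and $\Lambda=t^{k-1}\min\{n/d^{k-1},\,t\}$, then*

$$\max\{\Lambda/2,\ n^{\log_dt}\}\le M(n,d,t)\le2\Lambda-1.$$

**Proof.** If $s_d\le t$, iteration of (4) with $m=d$ gives

$$s_{rd^j-1}+1\le t^j(s_{r-1}+1)\qquad(r\ge2,\ j\ge0). \tag{8}$$

Taking $j=k$ and $r=2$ or $r=d+1$ proves the upper bounds in (i). In (ii), the choice $j=k$, $r=2$ gives $M+1\le2t^k$. The choice $j=k-1$, $r=\lfloor n/d^{k-1}\rfloor+1$, together with $s_{r-1}+1\le r$, gives $M+1\le2t^{k-1}n/d^{k-1}$.

For the lower bounds, let $g$ be the piecewise linear function with nodes

$$g(0)=0,\qquad g(d^j)=(d/t)^j\quad(0\le j\le k),$$

whose last piece is continued to infinity. Its slope is $1$ on $[0,1]$ and $t^{-j}(d-t)/(d-1)$ on $[d^{j-1},d^j]$. So $g$ is concave and nondecreasing.

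Let us check (5). On $[d,d^k]$ it holds with equality. On $[0,d]$ it reads $\xi\le t\,g(\xi)$, which follows from concavity and $g(d)=d/t$. On $[d^k,\infty)$ both sides are affine, they agree at $d^k$, and the slope on the right is $t$ times the nonnegative slope on the left.

Take $N=2d^k$ and $b=(d/t)^k=g(N/2)$. Since $N=d\cdot d^{k-1}+d^k$ and $g$ is affine on $[d^{k-1},d^k]$,

$$(d+1)\,g\Big(\frac N{d+1}\Big)=d\,g(d^{k-1})+g(d^k)=(1+t)b.$$

Thus (7) holds. Lemma 5.5 provides a polytope of dimension at most $N-1$ with $s_d\le t$ and asymmetry at least $2t^k-1$.

Next take the even number $N=(d+1)d^k$ and $b=(d/t)^k(d+1)/(1+t)\ge1$. The second condition in (7) is an equality. The first holds because

$$g(N/2)=(d/t)^k\Big(1+\frac{d-t}2\Big)\ge(d/t)^k\Big(1+\frac{d-t}{1+t}\Big)=b.$$

Here $N/b-1=(t+1)t^k-1$, which completes (i).

For (ii), Lemma 5.4 with $|I|=n$ gives $M\ge n/g(n)$. Since $g$ interpolates the concave function $\xi^{1-\log_dt}$ at $d^{k-1}$ and $d^k$, we have $n/g(n)\ge n^{\log_dt}$. Moreover,

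$$g(n)\le(d/t)^{k-1}+nt^{-k}\le2n/\Lambda.\qquad\square$$

**Remark 5.7.** For planar images, Theorem 5.6 gives

$$n^{\log_2t}\le M(n,2,t)\le4n^{\log_2t}.$$

For instance, if $t=\sqrt2$ the optimal bound has order $\sqrt n$, whereas the estimate from [5] is $n/\sqrt2$. The case $t=1$ recovers the theorem of Blaschke and Hessenberg [3]. For $t>1$ there is no bound independent of the dimension.

We can also describe, up to a factor $2$, all the sequences $(s_d)$ that occur. Call $\lambda:\mathbb N\to[1,\infty)$ *admissible* if it is nondecreasing, $\lambda(d)\le d$, and $\lambda(mn)\le\lambda(m)\lambda(n)$ for all $d,m,n\ge1$.

**Theorem 5.8.** (i) *For every compact convex set $S$ there is an admissible $\lambda$ with $\lambda(d)-1\le s_d(S)\le\lambda(d)$ for all $d$.*

(ii) *For every admissible $\lambda$ there is a compact convex set $S\subset[0,1]^{\mathbb N}$ with $\lambda(d)\le s_d(S)\le2\lambda(d)$ for all $d$.*

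**Proof.** (i) Put $\lambda(d)=\min\{d,s_d+1\}$. Only submultiplicativity needs proof. Since $mn\le m(n+1)-1$, inequality (4) gives

$$\lambda(mn)\le s_m(s_n+1)\le\lambda(m)(s_n+1).$$

This settles the case $\lambda(n)=s_n+1$ and, by symmetry, the case $\lambda(m)=s_m+1$. In the remaining case, $\lambda(m)\lambda(n)=mn\ge\lambda(mn)$.

(ii) Let $g(k)=k/\lambda(k)$ and $S=S(g,\mathbb N)$. The lower bound is Lemma 5.4(i).

For the upper bound, let $x_1,\dots,x_d\in S$. Partition a set $A$ of size $k$ into parts $A_j$ as in Lemma 5.4(iii), and put $r=\lceil k/d\rceil$. Add $r-1$ indices to each nonempty $A_j$. As $\lambda$ is nondecreasing, the sum of $x_j$ over $A_j$ is at most $(|A_j|+r-1)/\lambda(r)$. Since $\lambda(k)\le\lambda(d)\lambda(r)$, the sum of $x_1\vee\dots\vee x_d$ over $A$ is at most

$$\frac{k+d(r-1)}{\lambda(r)}\le\frac{2k}{\lambda(r)}\le2\lambda(d)g(k).$$

Apply Lemma 5.4(ii). □

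**Corollary 5.9.** (i) *For a compact convex set, either $s_d=d$ for all $d$, or $s_d=O(d^\alpha)$ for some $\alpha<1$.*

(ii) *For every sequence $w(d)\to\infty$ there is a compact convex set $S\subset[0,1]^{\mathbb N}$ with empty intrinsic core and $s_d(S)=o(w(d))$.*

**Proof.** (i) If $s_m=t<m$ for some $m$, then $m\ge2$, and (8) with $r=2$ gives $s_n\le2t^{\lceil\log_mn\rceil}$ for all $n$.

(ii) Choose $0=\xi_0<\xi_1<\cdots$, with nondecreasing gaps of length at least $1$, so that $w(d)\ge e^{2(k+1)}$ whenever $k\ge1$ and $\log d\ge\xi_k$. Let $\beta$ be piecewise linear with $\beta(\xi_k)=k$. It is concave with $\beta(0)=0$, hence subadditive, and $\beta(\xi)\le\xi$. So $\lambda(d)=e^{\beta(\log d)}$ is admissible and unbounded, and $\lambda(d)\le\sqrt{w(d)}$ for large $d$. Apply Theorem 5.8(ii) and Proposition 5.2. □

## 6. Linear images of dimension at least the continuum

We now show that the lower bound of Section 3 is attained by every set with empty intrinsic core in two large classes.

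A Banach space has Corson's *property* (C) [6] if a family of closed convex sets has nonempty intersection whenever all its countable subfamilies do. Weakly Lindelöf spaces have this property. They include all weakly compactly generated spaces [18], and in particular all separable spaces and all reflexive spaces.

**Theorem 6.1.** *Let $S$ be a convex set with empty intrinsic core. Then $\delta(S)=\mathfrak c$ in each of the following cases.*

(a) *$S$ is compact in a Hausdorff locally convex space.*

(b) *$S$ is closed in a Banach space $E$ with property* (C).

**Proof.** In both cases $\delta(S)\ge\mathfrak c$, by Theorem 3.4 and Remark 3.2.

(a) By Proposition 5.2, there are continuous linear maps $\varphi_n$ of finite rank with $\operatorname{as}(\varphi_n(S))\ge n$. Together they define a continuous linear map $\varphi$ into $\mathbb R^{\mathbb N}$. The compact set $\varphi(S)$ has infinite asymmetry, hence empty intrinsic core, and its dimension is at most $\mathfrak c$.

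(b) We use a standard closing-off argument. There are a closed subspace $E_0\subset E$ and a set $\Gamma\subset E^*$, both of cardinality at most $\mathfrak c$, with the following properties.

1. $\Gamma$ separates the points of $E_0$.
2. For each $a\in S\cap E_0$ there is $x\in S\cap E_0$ such that $a+t(a-x)\notin S$ for all $t>0$.
3. For each countable $\Gamma_0\subset\Gamma$ and each $x\in S$, some $x'\in S\cap E_0$ satisfies $u(x')=u(x)$ for all $u\in\Gamma_0$.

To obtain them, build increasing chains of closed subspaces and of sets of functionals, indexed by $\omega_1$. At each stage, add the witnesses that 1–3 require for the objects already present, and take the closed linear span of the vectors. Witnesses for 2 exist by (1). Each stage adds at most $\mathfrak c$ objects, since there are at most $\mathfrak c^{\aleph_0}=\mathfrak c$ countable sets $\Gamma_0$, each with at most $\mathfrak c$ possible lists of values. Let $E_0$ and $\Gamma$ be the unions of the chains. Every countable subset of either union is present at some stage, so $E_0$ is closed and 1–3 hold.

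Fix $x\in S$. By 3, the closed convex sets $\{x'\in S\cap E_0:u(x')=u(x)\}$, $u\in\Gamma$, have the countable intersection property. By (C), they have a common point. Hence the map $\varphi=(u)_{u\in\Gamma}$ satisfies $\varphi(S)=\varphi(S\cap E_0)$.

By 1, this set is linearly isomorphic to $S\cap E_0$. It therefore has dimension at most $\mathfrak c$, and by 2 its intrinsic core is empty. □

Thus, for the sets in (a) and (b), relative solidity is equivalent to the relative solidity of all linear images of dimension at most $\mathfrak c$, and no smaller cardinal will do. For arbitrary Banach spaces, Proposition 2.1 has no converse of this kind.

**Example 6.2.** Let $\kappa$ be an uncountable regular cardinal. Let $E$ be the Banach space of continuous functions on the ordinal interval $[0,\kappa]$ that vanish at $\kappa$, and let $S$ be its closed cone of nonnegative functions. Every element of $E$ is supported in some interval $[0,\beta]$ with $\beta<\kappa$, and the indicator $\mathbf 1_\beta$ of this interval belongs to $S$.

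Each $a\in S$ vanishes at some $\beta<\kappa$, and then $a+t(a-\mathbf 1_\beta)\notin S$ for all $t>0$. Hence $\operatorname{icr}(S)=\emptyset$.

Now let $\varphi$ be linear with $\dim\varphi(S)<\kappa$. Then $\varphi(E)=L(\varphi(S))$ is spanned by the images of fewer than $\kappa$ functions. By regularity, these functions are all supported in one interval $[0,\beta]$ with $\beta<\kappa$. For every $x$ in their span, $\mathbf 1_\beta+tx\in S$ for small $t>0$. So $\varphi(\mathbf 1_\beta)\in\operatorname{icr}(\varphi(S))$, and therefore $\delta(S)\ge\kappa$.
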